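# Distributed Aggregative Optimization with Users' Feedback: A Near-Optimal √T Learning Cost for Neural-Network Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online aggregative optimization in which each local cost is the sum of a known time-varying term and the unknown dissatisfaction of a user. The available regret bound for neural-network learning in this setup assumes that the trained gradients are accurate. We give a distributed scheme that needs no such assumption. The global costs are smooth and strongly convex. In each round, every user returns $Q$ bounded unbiased ratings at points chosen by the agent, and these queries carry no cost. Suppose that the preferences are norm-bounded combinations, of arbitrary width, of smooth units with $p$ parameters, and that the combination weights have total variation $\Gamma$. Then learning adds $\tilde O(\sqrt{pT(1+\Gamma)/Q})$ per agent to the expected dynamic regret over $T$ rounds. This term does not depend on how the minimizers move, and its exponent does not depend on the dimension. Other preferences pay, in addition, their cumulative squared gradient approximation error, up to logarithmic factors. For two-layer networks with a piecewise quadratic sigmoid, we prove a lower bound that matches the learning term up to logarithmic factors. The guarantee is statistical: the running time is exponential in $p$.

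**Keywords:** Distributed Optimization, Online Optimization, Neural Networks, Minimax Regret

## 1. Introduction

In aggregative optimization, the cost of each agent in a network depends on its own decision and on an average involving all the decisions. The framework is due to Li et al. (2021a). Its online constrained version was treated by Li et al. (2021b) and by Carnevale et al. (2022), who proposed PROJECTED AGGREGATIVE TRACKING (PAT). In *personalized* problems, part of the cost describes a human user and has to be learned from feedback. This has been done with Gaussian processes (Simonetto et al., 2021; Ospina et al., 2022) and with parametric least squares (Notarnicola et al., 2022; Carnevale and Notarstefano, 2022).

The work closest to ours is Brumali et al. (2024), where PAT is driven by the gradients of neural networks trained on the feedback. Their Theorem 1 bounds the dynamic regret in terms of the initial conditions, the temporal variations, and uniform bounds on the errors of the trained gradients. These error bounds are assumed, and the regret bound is linear in $T$ if they do not decay. For static costs, Brumali et al. (2025) include the training dynamics in the analysis. They obtain convergence to a neighborhood of the solution, provided that the training loss is strongly convex in a ball containing the initial weights. The gradient-free method of Mehrnoosh et al. (2026) also reaches a neighborhood of a static solution.

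General-purpose tools do not give a $\sqrt T$ learning cost here. Non-stationary bandit methods, whose queries are charged, pay for the variation of the whole cost, including its known part (Besbes et al., 2015; Liu et al., 2025). Contextual versions have exponents that deteriorate with the dimension of the context (Akhavan et al., 2024). Estimating the gradient of a general twice differentiable function of $d$ variables from $n$ noisy values has mean squared error of order $n^{-2/(d+4)}$ (Stone, 1982). Norm-bounded networks avoid this curse of dimensionality when *values* are predicted (Barron, 1993; Bach, 2017). An optimizer, however, needs *gradients*, and it needs them at points selected by its own past errors.

We propose MULTISCALE NEURAL PAT (MN-PAT) and prove a regret bound with no assumption on the outcome of training (Theorem 1). For norm-bounded network preferences with smooth units, the learning errors are replaced by a term of order $\sqrt{pT(1+\Gamma)/Q}$ per agent, up to logarithmic factors. The bound also holds with active constraints, where the one of Brumali et al. (2024) can fail (Section 5). Theorem 2 gives a matching lower bound for a class of two-layer networks. That lower bound already holds for constant engineering costs. Thus, on this class, moving engineering costs raise the worst-case learning term by at most a logarithmic factor. To our knowledge, this is the first minimax characterization of learning neural-network preferences in this setup.

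The main idea is to write the gradient as a sum of corrections between consecutive smoothing radii and to train one network for each correction. At radius $h$ the noise has size $1/h$, but the correction of each unit has size $h$. The two factors cancel in the training update, so every radius costs only $\sqrt T$. Telescoping across scales is familiar from multilevel Monte Carlo (Giles, 2008) and from chaining in online regression (Gaillard and Gerchinovitz, 2015; Liautaud et al., 2025). We also use the spherical estimator of Flaxman et al. (2005), exponentiated gradient updates (Kivinen and Warmuth, 1997), fixed share (Herbster and Warmuth, 1998; Cesa-Bianchi et al., 2012), and aggregation of learning rates (Zhang et al., 2018). The lower bound follows the testing approach of Polyak and Tsybakov (1990), with epochs as in Besbes et al. (2015).

Section 2 states the problem. Section 3 describes MN-PAT and the results, which are proved in Section 4. Section 5 contains examples.

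**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $P_X$ for the projection onto $X$. Dropping the agent index stacks the local quantities, and $\Pi$ subtracts from each block of a stacked vector the average of the blocks. The gradients with respect to the first and second argument are $\nabla_1$ and $\nabla_2$. For a finite sequence $(a_t)$ we set $[\![a]\!]:=(\sum_t\|a_t\|^2)^{1/2}$. The value of the constant $C$ may change between lines.

## 2. Problem Formulation

In rounds $t=1,\dots,T$, a network of $N$ agents faces the problem

$$
\min_{x\in X}\ F_t(x):=\sum_{i=1}^N f_{i,t}(x_i,\sigma_t(x)),\qquad f_{i,t}:=V_{i,t}+U_{i,t},\qquad \sigma_t(x):=\frac1N\sum_{i=1}^N\phi_{i,t}(x_i).
$$

Here $X=X_1\times\dots\times X_N$ with $X_i\subseteq\mathbb R^{n_i}$. Each $\phi_{i,t}$ maps $X_i$ into a known closed convex set $\Sigma\subseteq\mathbb R^{n_\sigma}$, possibly the whole space. All functions are fixed in advance and continuously differentiable. The engineering cost $V_{i,t}$ and the map $\phi_{i,t}$ are revealed to agent $i$ after it has chosen $x_{i,t}$. The dissatisfaction $U_{i,t}$ is never revealed. With $x_t^\star$ the minimizer of $F_t$ on $X$, the dynamic regret is

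$$
R_T:=\sum_{t=1}^T\big(F_t(x_t)-F_t(x_t^\star)\big).
$$

For brevity, we take $d:=n_i+n_\sigma$ to be the same for all agents. Let $Z_i:=X_i\times\Sigma$, and let $Z_i^+$ be the set of points within distance $\sqrt d$ of $Z_i$.

**Assumption 1 (Users' Feedback)** *In each round, agent $i$ may query $Q\ge1$ points of $Z_i^+$. A query at $z$ returns $y\in[-1,1]$ whose conditional mean, given $z$ and everything that happened earlier, is $U_{i,t}(z)$.*

This covers exact values, bounded noise, and binary ratings. As in Brumali et al. (2024), queries do not enter the regret. The agents communicate over a graph with weighted adjacency matrix $\mathcal W=(w_{ij})$, where $w_{ij}=0$ unless $j=i$ or $j$ is a neighbor of $i$.

## 3. MN-PAT: Algorithm Description and Convergence Properties

### 3.1. PROJECTED AGGREGATIVE TRACKING

The $i$-th block of $\nabla F_t(x)$ is

$$
\nabla_1f_{i,t}(x_i,\sigma_t(x))+\nabla\phi_{i,t}(x_i)\,\frac1N\sum_{j=1}^N\nabla_2f_{j,t}(x_j,\sigma_t(x)).
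$$

Following Carnevale et al. (2022), agent $i$ tracks the two averages in this expression by variables $s_{i,t}$ and $r_{i,t}$. We omit the convex combination step of PAT, and we evaluate the gradients at

$$
z_{i,t}:=(x_{i,t},P_\Sigma[s_{i,t}])\in Z_i .
$$

The missing ingredient is an estimate $\hat u_{i,t}$ of $\nabla U_{i,t}(z_{i,t})$.

### 3.2. Learning mechanism based on Multiscale Neural Networks

We fix one agent and drop its index. Let $u$ be uniform on the sphere, and $v$ uniform in the ball, of radius $\sqrt d$ in $\mathbb R^d$. The agent has a set $\mathcal H$ of *units*. These are continuously differentiable functions on $Z^+$, and $\mathcal H=-\mathcal H$.

**Assumption 2 (Neural Network)** *There are $p\ge1$ and $\Lambda\ge3$ such that:*

*(a) $\|\nabla g\|\le1$ on $Z^+$ for all $g\in\mathcal H$;*

*(b) $\mathbb E\|\nabla g(z+hv)-\nabla g(z)\|\le h$ for all $g\in\mathcal H$, $z\in Z$, and $h\in(0,1]$;*

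*(c) for each $\delta\in(0,1]$, there is a subset $\mathcal H_\delta\subseteq\mathcal H$ with at most $(\Lambda/\delta)^p$ elements such that every $g\in\mathcal H$ has some $g'\in\mathcal H_\delta$ with $\sup_{Z^+}\|\nabla g-\nabla g'\|\le\delta$.*

This assumption concerns only the architecture. A *network* is a function $\sum_g\pi(g)g$, where $\pi$ is a finitely supported probability vector on $\mathcal H$. Its width is unrestricted. The main example is the family of two-layer networks, with units

$$
\mathcal H=\{z\mapsto\pm\psi(a^\top z-c):\ \|a\|\le1,\ |c|\le R\}. \tag{1}
$$

Here $|\psi'|\le1$, $\psi'$ is 1-Lipschitz, and $Z^+$ lies in the centered ball of radius $R\ge1$. Section 5 verifies Assumption 2 for (1) with $p=d+1$ and $\Lambda=10R$, and also treats deep units.

Set

$$
n:=QT,\qquad J:=\lceil\log_2n\rceil+1,\qquad \lambda:=\log(\Lambda n),\qquad h_j:=2^{-j}.
$$

Note that $J\le n$, $J\le2\lambda$, and $h_{J-1}\le1/n$. For $j=0,\dots,J-1$, define the smoothed gradients and their corrections

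$$
A_jf(z):=\mathbb E\,\nabla f(z+h_jv),\qquad D_jf:=A_jf-A_{j-1}f,\qquad A_{-1}f:=0 .
$$

Then $\sum_jD_jf=A_{J-1}f$. Assumption 2 gives

$$
\|D_jg(z)\|\le3h_j\qquad\text{for all } g\in\mathcal H,\ z\in Z. \tag{2}
$$

The divergence theorem gives the identity of Flaxman et al. (2005),

$$
A_jf(z)=h_j^{-1}\,\mathbb E\,[f(z+h_ju)\,u]. \tag{3}
$$

Training uses exponential weights. Given a probability vector $q$ on $M$ elements and a loss $\ell\in\mathbb R^M$, the update $\mathrm{EW}(\nu,\gamma)$ is

$$
q^+(a)=(1-\gamma)\frac{q(a)e^{-\nu\ell(a)}}{\sum_{a'}q(a')e^{-\nu\ell(a')}}+\frac\gamma M .
$$

For each level $j$, the agent stores probability vectors $q_{j,0},\dots,q_{j,J-1}$ on $\mathcal H_{1/n}$, one for each learning rate. It also stores a probability vector $m_j$ on these $J$ rates. All vectors start uniform and are kept from round to round.

**Algorithm 1: Multiscale gradient learning (one round)**

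**Input:** $z\in Z$. Repeat the following steps $Q$ times.

1. For every $j$, set $q_j=\sum_km_j(k)q_{j,k}$ and $\theta_j=\sum_gq_j(g)D_jg(z)$.
2. Draw a level $j'$ uniformly from $\{0,\dots,J-1\}$, and draw $u$ independently.
3. If $j'=0$, query $z+u$ and set $Y=yu$. Otherwise toss a fair coin. On heads, query $z+h_{j'}u$ and set $Y=2yu/h_{j'}$. On tails, query $z+h_{j'-1}u$ and set $Y=-2yu/h_{j'-1}$.
4. For every $j$, set $\ell_j(g)=\mathbf 1\{j=j'\}\langle\theta_j-Y,D_jg(z)\rangle$.
5. For every $j$, update $m_j$ by $\mathrm{EW}(\sqrt{J/n},0)$ with loss $(\langle q_{j,k},\ell_j\rangle)_k$. Then update each $q_{j,k}$ by $\mathrm{EW}(2^{-k},1/(2n))$ with loss $\ell_j$.

**Output:** the average of $\sum_j\theta_j$ over the $Q$ repetitions.

The weights range over all of $\mathcal H_{1/n}$, so the hidden parameters are learned too. The price is up to $(\Lambda n)^p$ weights in each vector.

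### 3.3. MULTISCALE NEURAL PAT

**Algorithm 2: MN-PAT (for agent $i$)**

**Initialization:** $x_{i,1}\in X_i$. The terms $s_{i,0}$, $r_{i,0}$, $G^2_{i,0}$, and $\phi_{i,0}(x_{i,0})$ are zero.

**For** $t=1,\dots,T$:

$$
\begin{aligned}
s_{i,t}&=\textstyle\sum_jw_{ij}s_{j,t-1}+\phi_{i,t}(x_{i,t})-\phi_{i,t-1}(x_{i,t-1}),\\
\hat u_{i,t}&=\text{output of Algorithm 1 at }z_{i,t},\\
(G^1_{i,t},G^2_{i,t})&=\nabla V_{i,t}(z_{i,t})+\hat u_{i,t},\\
r_{i,t}&=\textstyle\sum_jw_{ij}r_{j,t-1}+G^2_{i,t}-G^2_{i,t-1},\\
x_{i,t+1}&=P_{X_i}\big[x_{i,t}-\alpha\big(G^1_{i,t}+\nabla\phi_{i,t}(x_{i,t})r_{i,t}\big)\big].
\end{aligned}
$$

Each round requires one exchange of two vectors in $\mathbb R^{n_\sigma}$ with the neighbors. We analyze the scheme under the following conditions.

**Assumption 3 (Convexity and Regularity)** *The sets $X_i$ are nonempty, closed, and convex. There are $0<\mu\le L$ such that, for all $i$ and $t$, the function $F_t$ is $\mu$-strongly convex with $L$-Lipschitz gradient on $X$, the gradient $\nabla f_{i,t}$ is $L$-Lipschitz on $Z_i$, and $\|\nabla\phi_{i,t}\|\le L$ on $X_i$.*

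**Assumption 4 (Communication Graph)** *$\mathcal W$ is doubly stochastic and $\rho:=\|\mathcal W-1_N1_N^\top/N\|<1$.*

The initial conditions are measured by

$$
\mathcal I:=F_1(x_1)-F_1(x_1^\star)+\|\Pi s_1\|^2+\big\|\Pi\,\mathrm{col}_i\big(\nabla_2f_{i,1}(z_{i,1})\big)\big\|^2 .
$$

The temporal variations are measured by $S_T:=\sum_{t=1}^{T-1}(\zeta_t^2+\omega_t^2+\eta_t^2+\chi_t^2)$, where

$$
\begin{aligned}
\zeta_t&:=\|x_{t+1}^\star-x_t^\star\|, &\omega_t&:=\sup_X\|\phi_{t+1}-\phi_t\|,\\
\eta_t^2&:=\sum_i\sup_{Z_i}\|\nabla_2f_{i,t+1}-\nabla_2f_{i,t}\|^2, &\chi_t&:=\sup_X\|\nabla F_{t+1}-\nabla F_t\|.
\end{aligned}
$$

Finally, for a deterministic sequence $\pi=(\pi_1,\dots,\pi_T)$ of network weights of agent $i$, define its drift and its approximation errors,

$$
\Gamma(\pi):=\sum_{t=1}^{T-1}\|\pi_{t+1}-\pi_t\|_1,\qquad \varepsilon_{i,t}(\pi):=\sup_{Z_i^+}\Big\|\nabla U_{i,t}-\sum_g\pi_t(g)\nabla g\Big\| .
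$$

**Theorem 1** *Let Assumptions 1–4 hold. There is $\bar\alpha>0$, depending only on $(\mu,L,\rho)$, such that for every $\alpha\in(0,\bar\alpha]$ and every horizon $T\ge1$, MN-PAT satisfies*

$$
\mathbb E R_T\le C\left(\mathcal I+S_T+\sum_{i=1}^N\inf_\pi\left\{\lambda^3\sqrt{\frac{pT(1+\Gamma(\pi))}{Q}}+\lambda^2\sum_{t=1}^T\varepsilon_{i,t}(\pi)^2\right\}\right).
$$

*The constant $C$ depends only on $(\mu,L,\rho,\alpha)$. If $\nabla F_t(x_t^\star)=0$ for all $t$, the terms $\chi_t$ can be omitted from $S_T$.*

The algorithm uses $T$ and the architecture, but no knowledge of the drift or of the approximation errors. The theorem compares with the best networks that *exist*, whereas the earlier bound involves the networks that training happens to return. If each $U_{i,t}$ is a network up to an additive constant, and the drifts are at most $\Gamma$, then

$$
\mathbb ER_T\le C\Big(\mathcal I+S_T+\lambda^3N\sqrt{pT(1+\Gamma)/Q}\Big).
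$$

The next result shows that the last term is unavoidable.

**Theorem 2** *Let $d\ge2$, $n_\sigma=1$, and $\Sigma=\{0\}$. For all $i$ and $t$, let $X_i$ be the unit ball of $\mathbb R^{d-1}$, $\phi_{i,t}=0$, and $V_{i,t}=\|x_i\|^2/2$. Use the units (1) with $R=1+\sqrt d$, $\psi(0)=0$, and $\psi'(s)=\max\{1-|s|,0\}$. For $N,T,Q\ge1$ and $0\le\Gamma\le T$, set*

$$
\Psi:=\min\Big\{T,\sqrt{dT(1+\Gamma)/Q}\Big\}.
$$

*Consider any algorithm, possibly centralized and randomized, that makes at most $Q$ adaptive queries per user and round. There is an instance satisfying Assumptions 1–3 with $\mu=1/2$ and $L=3/2$, whose preferences are networks of drift at most $\Gamma$ up to additive constants, such that*

$$
\mathbb ER_T\ge cN\Psi
$$

*for an absolute constant $c>0$. With the initialization $x_1=0$, the instance has $\mathcal I+S_T\le N(1+\Gamma)\Psi/T$. For $Q=1$, its feedback can be taken to be exact.*

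On these instances, Theorem 1 and the trivial bound $O(NT)$ show that MN-PAT started at $x_1=0$ has expected regret at most $C\lambda^3N\Psi$. For fixed $\rho$, the dependence on $N$, $T$, $Q$, $\Gamma$, and $d$ is therefore optimal up to the factor $\lambda^3$. When $\Gamma=o(T)$, the term $\mathcal I+S_T$ is negligible, so the lower bound is due to learning alone.

## 4. Convergence Analysis

We first bound the regret by the squared learning errors at the visited points,

$$
b_{i,t}:=\|\hat u_{i,t}-\nabla U_{i,t}(z_{i,t})\|,\qquad b_t^2:=\sum_ib_{i,t}^2 .
$$

We then bound these errors along an arbitrary adaptive sequence of points.

### Preparatory Lemmas

The first lemma is a descent and small-gain argument. It applies to any learning mechanism.

**Lemma 1** *Let Assumptions 3 and 4 hold. There is $\bar\alpha=\bar\alpha(\mu,L,\rho)>0$ such that, for $\alpha\in(0,\bar\alpha]$ and arbitrary vectors $\hat u_{i,t}$ in Algorithm 2,*

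$$
R_T\le C(\mu,L,\rho,\alpha)\big(\mathcal I+S_T+[\![b]\!]^2\big).
$$

*The terms $\chi_t$ can be omitted if $\nabla F_t(x_t^\star)=0$ for all $t$.*

**Proof.** *Tracking errors.* By double stochasticity and induction, the block average of $s_t$ is $\sigma_t(x_t)$, and that of $r_t$ equals that of $G_t^2$. Put $\tilde s_t:=\Pi s_t$, $\tilde r_t:=\Pi r_t$, and $\Delta_t:=\|x_{t+1}-x_t\|$ for $t<T$. The updates give

$$
\begin{aligned}
\|\tilde s_{t+1}\|&\le\rho\|\tilde s_t\|+L\Delta_t+\omega_t,\\
\|s_{t+1}-s_t\|&\le2\|\tilde s_t\|+L\Delta_t+\omega_t,\\
\|\tilde r_{t+1}\|&\le\rho\|\tilde r_t\|+b_{t+1}+b_t+\eta_t+L\big(\Delta_t+\|s_{t+1}-s_t\|\big).
\end{aligned}
$$

Moreover, $\|\tilde s_1\|\le\sqrt{\mathcal I}$ and $\|\tilde r_1\|\le\sqrt{\mathcal I}+b_1$. Nonnegative sequences with $a_{t+1}\le\rho a_t+a'_t$ satisfy $[\![a]\!]\le(a_1+[\![a']\!])/(1-\rho)$. We apply this first to $\tilde s$ and then to $\tilde r$.

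Let $G_t:=G_t^1+\nabla\phi_t(x_t)r_t$ and $\tilde G_t:=G_t-\nabla F_t(x_t)$. Since $\sigma_t(x_t)\in\Sigma$ and $P_\Sigma$ is nonexpansive,

$$
\|\tilde G_t\|\le(1+L)(b_t+L\|\tilde s_t\|)+L\|\tilde r_t\| .
$$

Hence, for some $C_1=C_1(L,\rho)$,

$$
[\![\tilde G]\!]^2\le C_1\big(\mathcal I+[\![\Delta]\!]^2+[\![\omega]\!]^2+[\![\eta]\!]^2+[\![b]\!]^2\big). \tag{4}
$$

*Descent.* Put $e_t:=\|x_t-x_t^\star\|$, $e_t':=\|x_{t+1}-x_t^\star\|$, and $E_t:=F_t(x_{t+1})-F_t(x_t^\star)$. Strong convexity and optimality give $E_t\ge\mu(e_t')^2/2$. Smoothness, strong convexity, and the projection inequality give

$$
E_t\le\langle\nabla F_t(x_t),x_{t+1}-x_t^\star\rangle+\frac L2\Delta_t^2-\frac\mu2e_t^2,\qquad
\langle G_t,x_{t+1}-x_t^\star\rangle\le\frac{e_t^2-(e_t')^2-\Delta_t^2}{2\alpha}.
$$

We also have $\|\tilde G_t\|e_t'\le\|\tilde G_t\|^2/\mu+E_t/2$. Therefore

$$
\frac{E_t}2+\frac\mu2e_t^2+\Big(\frac1{2\alpha}-\frac L2\Big)\Delta_t^2\le\frac{e_t^2-(e_t')^2}{2\alpha}+\frac{\|\tilde G_t\|^2}\mu .
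$$

From $e_t'\ge|e_{t+1}-\zeta_t|$ we get $(e_t')^2\ge e_{t+1}^2-2e_{t+1}\zeta_t$. Furthermore, $e_{t+1}\zeta_t/\alpha\le\mu e_{t+1}^2/4+\zeta_t^2/(\mu\alpha^2)$.

Define $\bar\alpha$ by $1/\bar\alpha=L+2C_1/\mu$, so that $1/\alpha\ge\mu$. Summing over $t<T$ yields

$$
\frac12\sum_{t<T}E_t+\frac\mu4[\![e]\!]^2+\frac{C_1}\mu[\![\Delta]\!]^2\le\frac{e_1^2}{2\alpha}+\frac{[\![\zeta]\!]^2}{\mu\alpha^2}+\frac{[\![\tilde G]\!]^2}\mu .
$$

After inserting (4), the terms in $\Delta$ cancel. Since $e_1^2\le2\mathcal I/\mu$,

$$
\sum_{t<T}E_t+[\![e]\!]^2\le C\big(\mathcal I+[\![\zeta]\!]^2+[\![\omega]\!]^2+[\![\eta]\!]^2+[\![b]\!]^2\big). \tag{5}
$$

*Regret.* The function $F_{t+1}-F_t$ is $\chi_t$-Lipschitz on $X$, so

$$
F_{t+1}(x_{t+1})-F_{t+1}(x_{t+1}^\star)\le F_t(x_{t+1})-F_t(x_{t+1}^\star)+\chi_te_{t+1}\le E_t+\chi_te_{t+1}.
$$

Thus $R_T\le\mathcal I+\sum_{t<T}E_t+[\![\chi]\!][\![e]\!]$, and (5) gives the claim. If all minimizers are stationary, we use $R_T\le L[\![e]\!]^2/2$ instead. ∎

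The second lemma is the fixed-share bound of Cesa-Bianchi et al. (2012), in a form suited to random losses.

**Lemma 2** *Let $\ell_1,\dots,\ell_n\in\mathbb R^M$ be bounded random vectors with $\mathbb E[\ell_\tau(a)^2e^{|\ell_\tau(a)|}\mid\text{past}]\le\kappa$ for all $\tau$ and $a$. Let $q_1$ be uniform, and update $q_\tau$ by $\mathrm{EW}(\nu,\gamma)$ with $\nu\in(0,1]$ and $\gamma\in[0,1/2]$. For deterministic probability vectors $\pi_\tau$ with $\sum_\tau\|\pi_{\tau+1}-\pi_\tau\|_1\le\Gamma$,*

$$
\mathbb E\sum_{\tau=1}^n\langle q_\tau-\pi_\tau,\ell_\tau\rangle\le\frac{\log M+\Gamma\log(M/\gamma)+2n\gamma}\nu+\nu\kappa n .
$$

*The term $\Gamma\log(M/\gamma)$ is read as zero if $\Gamma=0$.*

**Proof.** Let $W_\tau:=\sum_aq_\tau(a)e^{-\nu\ell_\tau(a)}$. Since $q_{\tau+1}(a)\ge(1-\gamma)q_\tau(a)e^{-\nu\ell_\tau(a)}/W_\tau$ and $-\log(1-\gamma)\le2\gamma$,

$$
\nu\langle q_\tau-\pi_\tau,\ell_\tau\rangle\le\langle\pi_\tau,\log q_{\tau+1}-\log q_\tau\rangle+2\gamma+\big(\log W_\tau+\nu\langle q_\tau,\ell_\tau\rangle\big).
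$$

By $\log W\le W-1$ and $e^{-x}-1+x\le x^2e^{|x|}$, the last bracket has conditional mean at most $\nu^2\kappa$. Summation by parts turns the sum of the first terms into

$$
\langle\pi_n,\log q_{n+1}\rangle-\langle\pi_1,\log q_1\rangle+\sum_{\tau=2}^n\langle\pi_{\tau-1}-\pi_\tau,\log q_\tau\rangle .
$$

This is at most $\log M+\Gamma\log(M/\gamma)$, because $\gamma/M\le q_\tau(a)\le1$. ∎

The third lemma takes the place of the learning assumption of Brumali et al. (2024).

**Lemma 3** *Let Assumptions 1 and 2 hold, and fix an agent. Run Algorithm 1 at arbitrary points $z_t\in Z$, each determined before the queries of round $t$. For every deterministic sequence $\pi$ of network weights,*

$$
\mathbb E\sum_{t=1}^T\|\hat u_t-\nabla U_t(z_t)\|^2\le C\Big(\lambda^3\sqrt{pT(1+\Gamma(\pi))/Q}+\lambda^2\sum_{t=1}^T\varepsilon_t(\pi)^2\Big),
$$

*where $C$ is an absolute constant.*

**Proof.** *Discretization.* Fix a map sending each unit to an approximant in $\mathcal H_{1/n}$, and let $\tilde\pi_t$ be the image of $\pi_t$ under this map. This does not increase the drift. The network $\tilde U_t:=\sum_g\tilde\pi_t(g)g$ satisfies

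$$
\sup_{Z^+}\|\nabla U_t-\nabla\tilde U_t\|\le\tilde\varepsilon_t:=\varepsilon_t(\pi)+1/n .
$$

Fix a level $j$. Number the $n$ queries by $\tau$, and let $t=t(\tau)$ be the round of query $\tau$. Let $q_\tau$, $\theta_\tau$, and $\ell_\tau$ be the level-$j$ quantities at that query. Put $\theta^\pi_t:=D_j\tilde U_t(z_t)$ and $\Omega:=(1+\Gamma(\pi))p\lambda$.

*The losses have constant size at every level.* Given that $j'=j$, the vector $Y$ is a multiple of $u$ with coefficient at most $2/h_j$ in absolute value. By (2), for every unit $g$,

$$
|\ell_\tau(g)|\le\mathbf 1\{j'=j\}\Big(9h_j^2+\frac2{h_j}|\langle u,D_jg(z_t)\rangle|\Big)\le\mathbf 1\{j'=j\}\big(9+6|\langle u,e\rangle|\big),
$$

where $e$ is a unit vector determined by the past. The same bound holds for the losses $\langle q_{j,k},\ell_\tau\rangle$, since (2) extends to convex combinations of units.

The even moments of $\langle u,e\rangle$ are

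$$
\mathbb E\langle u,e\rangle^{2k}=\frac{d^k\,(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le(2k-1)!!\,,
$$

and the odd moments vanish. Thus $\mathbb Ee^{s\langle u,e\rangle}\le e^{s^2/2}$ for all real $s$, in every dimension. Since $j'$ is independent of $u$, Lemma 2 applies to both kinds of losses with $\kappa=C/J$.

*Regret of one level.* Suppose first that $\Omega J\le n$. Then $\sqrt{\Omega J/n}\in[1/n,1]$, so one of the rates $\nu=2^{-k}$ is within a factor of two of this number. With $M\le(\Lambda n)^p$ and $\gamma=1/(2n)$, the numerator in Lemma 2 is at most $2\Omega$. The expected regret of $q_{j,k}$ against $\tilde\pi$ is therefore at most $C\sqrt{\Omega n/J}$.

Applying Lemma 2 to $m_j$ with a constant comparator bounds the expected regret of the mixture against $q_{j,k}$ by $(\log J+C)\sqrt{n/J}$. Since $\log J\le C\sqrt\lambda\le C\sqrt\Omega$, adding the two bounds gives

$$
\mathbb E\sum_\tau\langle q_\tau-\tilde\pi_t,\ell_\tau\rangle\le C\sqrt{\Omega n/J}. \tag{6}
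$$

*From regret to squared error.* By (3) and Assumption 1, the conditional mean of $Y$ given the past and $j'=j$ is $D_jU_t(z_t)$. This vector is within $2\tilde\varepsilon_t$ of $\theta_t^\pi$. Hence

$$
\mathbb E[\langle q_\tau-\tilde\pi_t,\ell_\tau\rangle\mid\text{past}]=\frac1J\langle\theta_\tau-D_jU_t(z_t),\theta_\tau-\theta_t^\pi\rangle\ge\frac{\|\theta_\tau-\theta_t^\pi\|^2-4\tilde\varepsilon_t^2}{2J}.
$$

Together with (6), this gives

$$
\mathbb E\sum_\tau\|\theta_\tau-\theta^\pi_{t}\|^2\le C\sqrt{\Omega Jn}+4Q\sum_t\tilde\varepsilon_t^2. \tag{7}
$$

If instead $\Omega J>n$, then (7) follows directly from (2), because its left side is at most $36n\le36\sqrt{\Omega Jn}$.

*Summing the levels.* Let $\bar\theta_{j,t}$ be the average of the level-$j$ predictions in round $t$, so that $\hat u_t=\sum_j\bar\theta_{j,t}$. By Assumption 2(b), the vector $\sum_jD_j\tilde U_t(z_t)=A_{J-1}\tilde U_t(z_t)$ is within $1/n$ of $\nabla\tilde U_t(z_t)$. Thus

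$$
\|\hat u_t-\nabla U_t(z_t)\|^2\le2J\sum_j\|\bar\theta_{j,t}-D_j\tilde U_t(z_t)\|^2+2(\tilde\varepsilon_t+1/n)^2 .
$$

Jensen's inequality within each round and (7) bound the expected sum over $t$ by

$$
CJ^2\Big(\frac{\sqrt{\Omega Jn}}Q+\sum_t\varepsilon_t(\pi)^2+\frac T{n^2}\Big).
$$

The claim follows from $J\le2\lambda$, $n=QT$, and $T/n^2\le\sqrt{T/Q}$. ∎

### Proof of Theorem 1

Lemma 1 holds for every realization of the feedback. In Algorithm 2, the point $z_{i,t}$ is determined before the queries of round $t$, so Lemma 3 applies to each agent. We take expectations in Lemma 1, insert Lemma 3, and minimize over $\pi$ separately for each agent. ∎

### Proof of Theorem 2

*The instances.* Let $m:=d-1$ and $K:=\lfloor1+\Gamma/2\rfloor$. Then $K\le T$ and $(1+\Gamma)/4\le K\le1+\Gamma$. Divide time into $K$ epochs of $T_0:=\lfloor T/K\rfloor\ge T/(2K)$ rounds. Any remaining rounds reuse the preferences of the last epoch. Define $h\in(0,1/2]$ by

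$$
h^4=\tfrac1{32}\min\{1,\ m/(QT_0)\}.
$$

Since $d/2\le m\le d$, we have $c'\Psi\le Th^2\le\Psi$ for an absolute constant $c'>0$.

For each agent and epoch, draw $a$ independently and uniformly from $\{\pm m^{-1/2}\}^m$, and use the preference

$$
U(x,s)=\tfrac18\big[2\psi(a^\top x)-\psi(a^\top x+h)-\psi(a^\top x-h)\big].
$$

This is a network, with the remaining weight $1/2$ placed on the zero unit. The drift is at most $2(K-1)\le\Gamma$. Because $\psi'$ is 1-Lipschitz, we have $|U|\le h^2/8$ and $\|\nabla U\|\le h/4$, and $\nabla U$ is $\frac12$-Lipschitz. Assumption 3 thus holds with $\mu=1/2$ and $L=3/2$.

For $|a^\top x|\le h$, direct calculation gives $\nabla_1U=\frac14(h-|a^\top x|)a$. The minimizer of $\|x\|^2/2+U$ is therefore $x^\star=-ha/5$. Each change of epoch contributes at most $N(4/25+1/4)h^2\le Nh^2$ to $S_T$, and $\mathcal I\le Nh^2$ for $x_1=0$. So

$$
\mathcal I+S_T\le NKh^2\le N(1+\Gamma)\Psi/T .
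$$

*The feedback.* Each answer is $U+\xi$, where the noises $\xi$ are independent with density $\varphi(\xi)=2\cos^2(\pi\xi)$ on $[-1/2,1/2]$. Assumption 1 holds.

Write $\varphi_s:=\varphi(\cdot-s)$, $s_0:=h^2/8\le1/32$, and $\bar\varphi:=(\varphi_{s_0}+\varphi_{-s_0})/2$. We claim that $\varphi_s\le2\bar\varphi$ whenever $|s|\le s_0$. Outside $[-s_0,s_0]$, this follows from the symmetry and unimodality of $\varphi$. Inside, it follows from $\varphi\le2$ and $\bar\varphi\ge1$.

The derivative of $\sqrt\varphi$ has $L^2$ norm $\pi$, so $\int(\sqrt{\varphi_s}-\sqrt{\varphi_{s'}})^2\le\pi^2(s-s')^2$. By convexity of the squared Hellinger distance, for $|s|\le s_0$,

$$
\mathrm{KL}(\varphi_s\|\bar\varphi)\le\int\frac{(\varphi_s-\bar\varphi)^2}{\bar\varphi}\le(1+\sqrt2)^2\int(\sqrt{\varphi_s}-\sqrt{\bar\varphi})^2\le24\pi^2s_0^2\le4h^4. \tag{8}
$$

*Information.* Fix an agent and an epoch, with direction $a$. Let $\mathcal T$ consist of the algorithm's internal randomness, all the other directions, and all answers up to the end of the epoch. Consider the reference law under which this user's answers during this epoch are independent with density $\bar\varphi$. It does not depend on $a$.

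The mutual information between $a$ and $\mathcal T$ is at most the average divergence from this reference law. The chain rule and (8) bound that divergence by $4QT_0h^4\le m/8$. Since the coordinates of $a$ are independent,

$$
\frac1m\sum_{k=1}^m\mathrm{MI}(a_k;\mathcal T)\le\frac1m\mathrm{MI}(a;\mathcal T)\le\frac18 .
$$

By Pinsker's inequality, any guess of the sign of $a_k$ based on $\mathcal T$ is wrong with probability at least $\frac12-\sqrt{\mathrm{MI}(a_k;\mathcal T)/2}$. By concavity, the average of these error probabilities over $k$ is at least $1/4$.

*Regret.* Let $x$ be a decision of this agent during the epoch. Guess that $a_k>0$ exactly when $x_k<0$. A wrong guess implies $|x_k-x_k^\star|\ge h/(5\sqrt m)$. The cost is separable across agents, so strong convexity bounds the agent's expected regret in that round from below by

$$
\tfrac14\,\mathbb E\|x-x^\star\|^2\ge h^2/400 .
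$$

Summing over agents and rounds gives an average regret of at least $NKT_0h^2/400\ge NTh^2/800\ge cN\Psi$. Some fixed choice of the directions attains this average.

If $Q=1$, draw the noises $\xi_{i,t}$ in advance and replace $U_{i,t}$ by $U_{i,t}+\xi_{i,t}$. The feedback is now exact, while the law of the observations, the gradients, and the regret are unchanged. Averaging over the noises as well gives a fixed instance. ∎

## 5. Examples

**Two-layer networks.** For the units (1), we have $\nabla g(z)=\pm\psi'(a^\top z-c)a$, so Assumption 2(a) holds. Condition (b) follows from $\mathbb E|a^\top v|\le1$. Changing $(a,c)$ to $(a',c')$ changes the gradient on $Z^+$ by at most $(1+R)\|a-a'\|+|c-c'|$. Nets of radii $\delta/(2+2R)$ for $a$ and $\delta/2$ for $c$ give at most

$$
2\,(9R/\delta)^d\,(5R/\delta)\le(10R/\delta)^{d+1}
$$

units, which proves (c). For fixed preferences, the learning term per agent is $\tilde O(\sqrt{dT/Q})$, whatever the width. The activations tanh, sigmoid, and softplus are all admissible.

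**Deep units and larger norms.** Let $g(\vartheta,\cdot)$ be a network of any depth with twice continuously differentiable activations. Let $\vartheta$ range over a compact subset of $\mathbb R^p$, and let $Z$ be bounded. Choose $B\ge1$ that bounds both $\|\nabla_zg\|$ and $\sqrt d$ times the Lipschitz constant of $\nabla_zg$ in $z$ on $Z^+$. Then $\{\pm g(\vartheta,\cdot)/B\}$ satisfies Assumption 2 for some $\Lambda$. Run Algorithm 1 on the feedback divided by $B$, and multiply its output by $B$. Theorem 1 then holds for combinations of the units $\pm g(\vartheta,\cdot)$, with an extra factor $B^2$ on the square-root term. The same rescaling handles output weights of $\ell_1$ norm at most $B$ in (1).

**Moving hidden parameters.** Suppose that each $U_{i,t}$ is a network and that $\sum_t\sup_{Z_i^+}\|\nabla U_{i,t+1}-\nabla U_{i,t}\|\le\Gamma'$. Keep the comparison network fixed until its gradient error exceeds $\varepsilon$, and then reset it to the current preference. There are at most $\Gamma'/\varepsilon$ resets, so $\Gamma(\pi)\le2\Gamma'/\varepsilon$. Taking $\varepsilon=(p\Gamma'/(QT))^{1/5}$ in Theorem 1 gives a learning term per agent of at most

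$$
C\lambda^3\big(\sqrt{pT/Q}+T^{3/5}(p\Gamma'/Q)^{2/5}\big),
$$

with no change to the algorithm.

**Active constraints.** The proof in Brumali et al. (2024) bounds the cost gap by a multiple of $\|x_t-x_t^\star\|^2$. This step needs stationary minimizers, which is why $\chi_t$ appears in $S_T$.

To see this, take $N=1$, $X=[0,1]$, $\phi_t=0$, and $U_t=0$ learned exactly. Let $V_t=(x-a_t)^2/2$, with $a_t=1/t$ for odd $t$ and $a_t=-1$ for even $t$. Their update, with $\alpha,\delta\in(0,1)$, is

$$
x_{t+1}=(1-\delta)x_t+\delta P_X[(1-\alpha)x_t+\alpha a_t].
$$

For odd $t$ it gives $x_{t+1}\ge\delta\alpha/t$, and the regret in round $t+1$ is at least $x_{t+1}$. Hence $R_T\to\infty$. However, $\eta_t=\omega_t=0$ and $\sum_t\zeta_t^2<\infty$, so their bound stays bounded.

## 6. Conclusions

For smooth strongly convex aggregative problems with bounded unbiased feedback, we replaced the assumed accuracy of trained networks by a proved learning term. For norm-bounded network preferences with smooth units, this term is $\tilde O(\sqrt{pT(1+\Gamma)/Q})$ per agent along any trajectory. It is optimal up to logarithmic factors for the two-layer class of Theorem 2.

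Several questions remain open. The training cost is exponential in $p$, and we prove nothing about training by Adam or about plain ReLU units. The lower bound concerns one activation, and it covers exact feedback only for $Q=1$. We have also not determined the optimal rate when queries are charged to the regret.
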